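# Optimal-order hybrid FEM for elliptic optimal control problems on Lipschitz domains with ground state penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted and penalized form of the lowest-order hybrid Raviart–Thomas method is studied for the distributed control of the Dirichlet Poisson problem on an arbitrary bounded Lipschitz domain in $\mathbb R^d$. The weight is the first Dirichlet eigenfunction, and the penalty parameters add up to the first eigenvalue. This eigenpair is assumed to be available. For square-integrable data and a desired flux with square-integrable divergence, the controls and the post-processed states and adjoint states converge in $L^2$ with order $5/3$ on quasi-uniform meshes and with order $2$ on mildly graded meshes. The meshes need not fit the boundary. For $d\le5$, the graded meshes have $O(h^{-d})$ elements, so the rate known for convex domains is recovered. In three dimensions the gradient error is $O(N^{-1/3})$ with $N$ elements. In contrast, on some Lipschitz domains, piecewise polynomials of a fixed degree on shape-regular meshes cannot do better than $N^{-1/4}$, up to a logarithm. The analysis rests on a new weighted $H^2$ estimate for the quotient of a solution by the eigenfunction.

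## 1 Introduction

This paper concerns hybrid finite element approximations of the problem

$$\min_{q\in Q_{ad}}\ \frac12\int_\Omega \alpha|u-u_d|^2+\beta|\nabla u-\sigma_d|^2+\gamma|q|^2\,dx \tag{1}$$

subject to

$$-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain, $\alpha,\beta\ge0$, and $\gamma>0$. The set $Q_{ad}\subset L^2(\Omega)$ is nonempty, closed, and convex. The data satisfy $f,u_d\in L^2(\Omega)$ and $\sigma_d\in H(\operatorname{div},\Omega)$.

For convex polygons, smooth solutions, and unconstrained controls, Peralta [17] proved super-convergence of the hybrid Raviart–Thomas method after the post-processing of Arnold and Brezzi [3]. He also added penalty terms that reduce the saddle point system to a positive-definite one. In the lowest-order case the error is $O(h^2+\varepsilon)$, so the penalty parameter $\varepsilon$ has to be small. We ask whether the order $h^2$ can be kept when nothing is known about the boundary except that it is Lipschitz.

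For isolated corners there are remedies, such as graded meshes [2] and energy corrections [10, 14, 20]. A Lipschitz boundary, however, may be singular at every point and on every scale. The solution of (2) belongs to $H^{3/2}(\Omega)$ [15], and this cannot be improved even for $C^1$ domains [5]. Its Besov regularity, which governs adaptive approximation, was studied in [6]. In three dimensions isotropic refinement is not enough. Section 5 gives an example in which piecewise polynomials on any shape-regular mesh with $N$ elements have a gradient error of at least $cN^{-1/4}(\log N)^{-2}$, whereas the rate on convex domains is $N^{-1/3}$. Multiscale methods treat complex geometry by computing correctors for the basis functions near the boundary, on patches with logarithmically many layers [11].

We show that a single function can take the place of these correctors, without enlarging the stencil. Let $\varphi$ be the first Dirichlet eigenfunction, $\Lambda$ its eigenvalue, and $\delta$ the distance to $\partial\Omega$. Our main analytical result, Theorem 1, is that

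$$\big\|\delta^{1/6}\varphi\,D^2(u/\varphi)\big\|_{L^2}+\big\|\delta^{-5/6}\varphi\,\nabla(u/\varphi)\big\|_{L^2}\le C\big\|\delta^{1/6}\Delta u\big\|_{L^2}$$

for $u\in H_0^1(\Omega)$ with $\Delta u\in L^2(\Omega)$, on every bounded Lipschitz domain and in every dimension. For $D^2u$ itself, the corresponding weight is $\delta^{1/2}$. Division by $\varphi$ therefore gains one third of a derivative over the limit in [15, 5]. The classical boundary Harnack principle gives only Hölder continuity of quotients of harmonic functions, with an exponent that depends on the domain [4]. Higher regularity of such quotients is known for smoother boundaries [9] and across common nodal sets [16].

The equation for $u/\varphi$ contains a zero-order term with coefficient $\Lambda$. This term has the form of the penalty in [17], but it causes no penalization error. Discretizing this equation by the hybrid method, we obtain the $L^2$ error $O(h^{5/3})$ on quasi-uniform meshes. We obtain $O(h^2)$ when the element size decreases from $h$ in the interior to $h^{6/5}$ at the boundary. For $d\le5$ the latter bound is $O(N^{-2/d})$, and no linear approximation of the solution operator with rank $O(N)$ has a better order. The eigenpair depends only on $\Omega$, so it serves for all data and all steps of an optimization algorithm. We give a tolerance for its approximation, but we do not estimate the cost of computing it or the load integrals.

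The substitution $u=\varphi v$ is the classical ground state transform, see [7]. Multiplication of finite element functions by a weight is also established, for instance in [13] and, for the fractional Laplacian on smooth domains, in [8]. The new ingredient is the regularity estimate. Its proof combines the Alt–Caffarelli–Friedman formula [1], a translation argument in the manner of Savaré [18], and a boundary layer estimate for quotients, (10) below, which appears to be new.

The paper is arranged as follows. Section 2 contains the transformed state equation and its regularity theory. The penalized hybrid scheme is introduced and analyzed in Section 3 and applied to the control problem in Section 4. Section 5 presents the lower bound for unweighted methods.

## 2 Weak formulation and regularity of the state equation

### 2.1 Weak formulation

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D$ when it is clear. We fix $L\ge1$ and $R_0>0$ such that each $\xi\in\partial\Omega$ is the origin of orthonormal coordinates $(x',x_d)$ in which $\Omega\cap B(\xi,R_0)$ is the part of the ball above the graph of an $L$-Lipschitz function $\Gamma$. In these coordinates, $e$ denotes the last unit vector, and

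$$Z_R=\{|x'|<R,\ |x_d|<2LR\},\qquad \Omega_R=\Omega\cap Z_R.$$

Local statements are made for $R\le R_1$, where $R_1$ is a sufficiently small multiple of $R_0$. The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on $d$, $L$, $R_0$, $\operatorname{diam}\Omega$, and later on the mesh constants. We write $a\approx b$ if $a\lesssim b\lesssim a$.

We recall the Carleson estimate, the boundary Harnack inequality, and the monotonicity of positive harmonic functions near a Lipschitz graph. Proofs can be found in [4, Chapter 11].

**Proposition 1** *Let $H>0$ and $U$ be harmonic in $\Omega_R$ and vanish continuously on $\partial\Omega\cap Z_R$. Suppose that $U$ is bounded, and put $A=\xi+LRe$. Then*

$$H\lesssim H(A),\qquad \frac{|U|}{H}\lesssim\frac{\sup|U|}{H(A)}\qquad\text{in }\Omega_{R/2}.$$

*Moreover, there is $c_0=c_0(d,L)\in(0,1/16)$ such that $H/\delta\lesssim\partial_eH$ in $\Omega_{4c_0R}$.*

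Let $\varphi>0$ satisfy $-\Delta\varphi=\Lambda\varphi$, $\varphi\in H_0^1(\Omega)$, and $\|\varphi\|=1$. We extend $\varphi$ by zero. The function $\varphi(x)\exp(\sqrt\Lambda\,s)$ is harmonic in the Lipschitz domain $\Omega\times\mathbb R$. Interior estimates, Harnack chains, and the Carleson estimate therefore give, for each fixed $M$ and for $x,y\in\Omega$,

$$\delta|\nabla\varphi|+\delta^2|D^2\varphi|\lesssim\varphi,\qquad \varphi(y)\le C_M\,\varphi(x)\quad\text{if }|x-y|\le M\delta(x). \tag{3}$$

We also use Hardy's inequality $\|z/\delta\|\lesssim\|\nabla z\|$ and the ground state identity

$$\|\nabla z\|^2=\|\varphi\nabla(z/\varphi)\|^2+\Lambda\|z\|^2,\qquad z\in H_0^1(\Omega). \tag{4}$$

For $z\in C_c^\infty(\Omega)$, (4) is an integration by parts. It extends by density, in view of (3) and Hardy's inequality.

For $g\in L^2(\Omega)$, let $u=Gg\in H_0^1(\Omega)$ solve $-\Delta u=g$. The quotient $v=u/\varphi$ and its weighted flux $\tau$ satisfy

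$$\tau=\varphi^2\nabla v,\qquad -\operatorname{div}\tau+\Lambda\varphi^2v=\varphi g\quad\text{in }\Omega. \tag{5}$$

The following weighted Poincaré inequality will be needed near the boundary.

**Lemma 1** *For $\xi\in\partial\Omega$, $R\le R_1$, and $\varphi v\in H_0^1(\Omega)$,*

$$\inf_{c\in\mathbb R}\|\varphi(v-c)\|_{\Omega\cap B(\xi,R)}\lesssim R\,\|\varphi\nabla v\|_{\Omega\cap B(\xi,5LR)}.$$

*Proof* Let $x\in\Omega\cap B(\xi,R)$ and $0<t\le4LR$. Then $\delta(x+te)\ge t/(2L)$, so $\varphi(x)\lesssim\varphi(x+te)$ by (3). Integration along vertical segments bounds the norm of $\varphi\,(v-v(\cdot+4LRe))$ by the right-hand side. The translated points lie in $B'=B(\xi+4LRe,R)$, where $\delta\ge R$. Hence $\varphi(x)\lesssim\inf_{B'}\varphi$, and the usual Poincaré inequality on $B'$ finishes the proof. ∎

### 2.2 Quotients of harmonic functions

The next proposition is the core of the paper.

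**Proposition 2** *There is $\eta=\eta(d,L)>0$ such that, under the hypotheses of Proposition 1 and for $0<t\le R$,*

$$\int_{\Omega_{c_0R}\cap\{\delta<t\}}H^2|\nabla(U/H)|^2\,dx\lesssim\Big(\frac tR\Big)^{5/3+\eta}R^{d-2}\sup|U|^2. \tag{6}$$

*Proof* By scaling we may assume that $R=\sup|U|=H(A)=1$. Put $V=U/H$. Proposition 1 and interior gradient estimates give

$$H+|V|\lesssim1\ \text{ in }\Omega_{1/2},\qquad |\nabla U|\lesssim H/\delta\lesssim\partial_eH\ \text{ in }\Omega_{4c_0}. \tag{7}$$

For $0<t<c_0$, let $S_t=\{x\in\Omega_{c_0}:x_d<\Gamma(x')+t\}$. We write $F^t=F(\cdot+te)$ for the translate of a function $F$. We fix $\chi\in C_c^\infty(Z_{2c_0})$ with $\chi\ge0$ and $\chi=1$ on $Z_{c_0}$.

*Step 1.* We claim that, for some $\theta=\theta(d,L)>0$,

$$H|\nabla V|\lesssim\delta^\theta\quad\text{in }\Omega_{c_0}. \tag{8}$$

Fix $x\in\Omega_{c_0}$ and let $W=U-V(x)H$. Then $W(x)=0$, $\nabla W(x)=H(x)\nabla V(x)$, and $|W|\lesssim1$ in $\Omega_{1/2}$. We may assume that $\nabla W(x)\ne0$. The functions $W^\pm$, extended by zero, are continuous and subharmonic in $B(x,1/4)$. Set

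$$I_\pm(r)=\int_{B(x,r)}\frac{|\nabla W^\pm(y)|^2}{|y-x|^{d-2}}\,dy,\qquad J(r)=r^{-4}I_+(r)I_-(r).$$

Let $s_\pm(r)$ be the fraction of the sphere $\partial B(x,r)$ on which $W^\pm>0$. We use two standard facts from the proof of the monotonicity formula in [1, Section 5], see also [4, Chapter 12]:

$$I_\pm(1/8)\lesssim\sup_{B(x,1/4)}|W|^2,\qquad \frac{rI_\pm'(r)}{I_\pm(r)}\ge4\big(1-s_\pm(r)\big)\quad\text{for a.e. }r.$$

The second includes the Friedland–Hayman bound [12]: the characteristic constant of a spherical set of relative measure $s$ is at least $2(1-s)$.

It follows that $rJ'/J\ge4(1-s_+-s_-)\ge0$. For $2\delta(x)\le r\le1/8$, the exterior cone at a boundary point nearest to $x$ covers at least a fixed fraction $\theta$ of $\partial B(x,r)$. Thus $rJ'/J\ge4\theta$ in this range. Since $J(0+)=c_d|\nabla W(x)|^4$ with $c_d>0$, we obtain (8).

*Step 2.* We need the following observation. Let $r\le1/2$, and let $\Theta\ge0$ be bounded and smooth in $\Omega_r$ and vanish continuously on the graph. Suppose that $\Delta\Theta\ge F_1-F_2$, where $F_1,F_2\ge0$ and $F_2$ is bounded. Then

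$$\int_\Omega\zeta\,(F_1-F_2)\,dx\le\int_\Omega\Theta\,\Delta\zeta\,dx\qquad\text{for }0\le\zeta\in C_c^\infty(Z_r). \tag{9}$$

To prove this, we may assume that $\Theta>0$, by adding a multiple of $H$ and letting it tend to zero afterwards. Take smooth convex functions $\Phi_n$ that vanish near $0$, with $0\le\Phi_n'\le1$ and $\Phi_n'\to1$ on $(0,\infty)$. Since $\Phi_n(\Theta)$ vanishes near the graph,

$$\int_\Omega\Phi_n(\Theta)\Delta\zeta=\int_\Omega\zeta\,\Delta\Phi_n(\Theta)\ge\int_\Omega\zeta\,\Phi_n'(\Theta)(F_1-F_2).$$

Fatou's lemma and dominated convergence give (9).

*Step 3.* Let $F=H|\nabla V|^2$. We show that

$$\int_{S_t}F\,dx\lesssim t. \tag{10}$$

If $a$ and $p>0$ are harmonic, then $\Delta(a^2/p)=2p|\nabla(a/p)|^2$. In particular, $\Delta(U^2/H)=2F$. Applying (9) to $\Theta=U^2/H$ gives $\int_{\Omega_{4c_0}}F\lesssim1$.

By (7), we have $H^t-H>0$ and $|U^t-U|\lesssim H^t-H$ in $\Omega_{3c_0}$. On this set define

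$$\Theta=\frac{(U^t-U)^2}{H^t-H}+\frac{U^2}{H}-\frac{(U^t)^2}{H^t}.$$

This function is nonnegative, because $(a+b)^2/(p+q)\le a^2/p+b^2/q$ for $p,q>0$. It vanishes continuously on the graph, where the middle term tends to zero and the other two cancel. Its first term is subharmonic, so

$$\Delta\Theta\ge2F-2F^t,$$

and $F^t$ is bounded for fixed $t$. Furthermore,

$$|\partial_e(U^2/H)|=|2V\partial_eU-V^2\partial_eH|\lesssim\partial_eH,$$

which shows that $\Theta\lesssim H^t-H$. Integrating along vertical lines, we find $\int_{\Omega_{2c_0}}\Theta\lesssim t$. Hence (9) yields $\int_\Omega\chi(F-F^t)\le Ct$. On the other hand, a change of variables gives

$$\int_\Omega\chi(F-F^t)=\int_{\Omega\setminus(\Omega+te)}\chi F+\int_{\Omega+te}(\chi-\chi^{-t})F.$$

The last integral is $O(t)$, and (10) follows.

*Step 4.* Next, we prove that

$$\int_{S_t}H^2\,dx\lesssim t^3. \tag{11}$$

This is a Rellich-type estimate, and we use translations as in [18]. Extend $H$ by zero. Caccioppoli's inequality gives $\|\nabla H\|_{Z_{4c_0}}\lesssim1$. Put $D=H-H^{-t}$. Then $\chi D\in H_0^1(\Omega_{2c_0})$ is an admissible test function for $\Delta H=0$. Since

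$$|\nabla D|^2=2\nabla H\cdot\nabla D+|\nabla H^{-t}|^2-|\nabla H|^2,$$

we obtain

$$\int\chi|\nabla D|^2=-2\int D\,\nabla H\cdot\nabla\chi+\int(\chi^t-\chi)|\nabla H|^2\lesssim t.$$

On $S_t$ we have $D=H$, and $H\lesssim t|\nabla H|$ by (7). This proves (11).

*Step 5.* Write

$$H^2|\nabla V|^2=\big(H|\nabla V|^2\big)^{2/3}\,\big(H^2\big)^{1/3}\,\big(H|\nabla V|\big)^{2/3}.$$

Hölder's inequality, together with (10), (11), and (8), gives

$$\int_{S_t}H^2|\nabla V|^2\lesssim t^{2/3}\cdot t\cdot t^{2\theta/3}.$$

Since $\Omega_{c_0}\cap\{\delta<t\}\subset S_{2Lt}$, this is (6) with $\eta=2\theta/3$ when $t<c_0/(2L)$. For larger $t$, (6) follows from (8). ∎

### 2.3 Regularity

For $\omega\subset\mathbb R^d$, define

$$\|v\|_{*,\omega}^2=\int_{\omega\cap\Omega}\varphi^2\Big(\delta^{1/3}|D^2v|^2+\delta^{-5/3}|\nabla v|^2+\delta^{-5/3}v^2\Big)dx.$$

**Theorem 1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. For every $g\in L^2(\Omega)$, the quotient $v=Gg/\varphi$ satisfies*

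$$\|v\|_{*,\Omega}\lesssim\|\delta^{1/6}g\|. \tag{12}$$

*Proof* Let $u=Gg$. Hardy's inequality and (4) give

$$\|u/\delta\|+\|\varphi\nabla v\|\lesssim\|\nabla u\|\lesssim\|\delta g\|. \tag{13}$$

This controls the zero-order term in (12).

To treat the gradient, fix $\xi\in\partial\Omega$ and a small $R$, and put $D=\Omega_{2R}$. Let $c\varphi$ be the $L^2(D)$-projection of $u$ onto the span of $\varphi$. Decompose

$$u-c\varphi=U+z_0,\qquad \varphi=H+\varphi_0,$$

where $z_0,\varphi_0\in H_0^1(D)$ and $U,H$ are harmonic in $D$. Both $U$ and $H$ have zero trace on the graph, so they vanish continuously there.

We have $-\Delta z_0=g-c\Lambda\varphi$, $-\Delta\varphi_0=\Lambda\varphi$, and $\|c\varphi\|_D\le\|u\|_D$. Hardy's inequality in $\Omega$ therefore yields

$$\|\nabla z_0\|\lesssim b:=\|\delta g\|_D+R\|u\|_D,\qquad \|\nabla\varphi_0\|\lesssim R\|\varphi\|_D.$$

By the maximum principle, $H\ge0$ and $0\le\varphi_0\lesssim R^2\sup_D\varphi$. Combined with (3), this gives $H(A)\gtrsim\sup_D\varphi$ for small $R$. In particular, $H>0$.

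The zero extension of $|U|$ is subharmonic in $Z_{2R}$, so $\sup_{\Omega_R}|U|\lesssim R^{-d/2}\|U\|_D$. From the choice of $c$ and Lemma 1, there is a fixed $M$ such that

$$\|U\|_D\lesssim\|u\|_D+Rb,\qquad \|U\|_D\lesssim R\|\varphi\nabla v\|_{\Omega\cap B(\xi,MR)}+Rb. \tag{14}$$

With $V=U/H$, a direct calculation gives

$$\varphi\nabla v=H\nabla V+\varphi\nabla(z_0/\varphi)-V\varphi\nabla(\varphi_0/\varphi).$$

We estimate the three terms in $L^2(\Omega_{c_0R}\cap\{\delta<t\})$. For the first we use Proposition 2 and the second bound in (14). By (4), the second term is bounded by $Cb$. Proposition 1 gives $|V|\lesssim R^{-d/2}\|U\|_D/\sup_D\varphi$, so the third term is bounded by $CR\|U\|_D\lesssim b$.

Put $\mathcal E(t)=\int_{\{\delta<t\}}\varphi^2|\nabla v|^2$. We sum the squared local estimates over a maximal $(c_0R/2)$-separated set of points $\xi\in\partial\Omega$. For $t\le c_0R/2$, the result is

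$$\mathcal E(t)\le C\Big(\frac tR\Big)^{5/3+\eta}\mathcal E(MR)+C\int_{\{\delta<MR\}}\big(\delta^2g^2+R^2u^2\big)dx. \tag{15}$$

Choose $R=Tt$ with a large constant $T$. Then (15) holds for all $t$ below some $t_1=t_1(T)$. For $0<t_0<t_1$, the integral

$$I(t_0)=\int_{t_0}^\infty\mathcal E(t)\,t^{-8/3}dt$$

is finite. Using (15) for $t<t_1$ and (13) for $t\ge t_1$, we find

$$I(t_0)\le CM^{5/3}T^{-\eta}I(t_0)+C_T\|\delta^{1/6}g\|^2.$$

Fix $T$ so that the first coefficient is at most $1/2$, and let $t_0\to0$. By Fubini's theorem, $I(0)=\frac35\|\delta^{-5/6}\varphi\nabla v\|^2$. This proves the gradient bound.

Finally, $\varphi\Delta v=-g+\Lambda u-2\nabla\varphi\cdot\nabla v$. For $B=B(x,\delta(x)/4)$, the interior $H^2$ estimate and (3) give

$$\|\varphi D^2v\|_B\lesssim\|g\|_{2B}+\|u\|_{2B}+\|\delta^{-1}\varphi\nabla v\|_{2B}.$$

Multiplying by $\delta(x)^{1/6}$ and summing the squares over a Whitney cover proves (12). ∎

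## 3 Discretization and penalization of the state equation

### 3.1 Discretization

Let $\mathcal T_h$ be a conforming, shape-regular simplicial mesh whose elements all meet $\Omega$ and together cover $\overline\Omega$. The boundary may cut the elements arbitrarily. We denote by $h_K$ the diameter of $K$, by $x_K$ and $x_F$ the barycenters of elements and faces, and by $N$ the number of elements. We put $h=\max_Kh_K$. For a sufficiently small $\rho>0$ and a fixed $\kappa\in[0,1/6]$, we assume that

$$h_K\approx\rho^{1-\kappa}\delta_K^{\kappa},\qquad\text{where }\delta_K=\rho+\operatorname{dist}(K,\partial\Omega). \tag{16}$$

Thus $\rho$ is the element size at the boundary, $h\approx\rho^{1-\kappa}$, and $\kappa=0$ is the quasi-uniform case. The prescribed size is a Lipschitz function of position, so such meshes can be produced by standard local refinement of a uniform grid. From (16),

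$$\rho\lesssim h_K\lesssim\delta_K,\qquad h_K^2\lesssim h_K^2\delta_K^{-1/3}\lesssim\rho^{5/3}. \tag{17}$$

Let $\varphi_K>0$ be the mean of $\varphi$ over $B_K=B(x_K,2h_K)$, and let $\varphi_h$ be the piecewise constant function with these values. Since $K$ meets $\Omega$, the set $B_K\cap\Omega$ contains a ball $B_K'$ of radius comparable to $h_K$ on which $\delta\gtrsim h_K$. By (3), for each fixed $M$,

$$\sup_{B(x_K,Mh_K)}\varphi\approx\varphi_K\approx\inf_{B_K'}\varphi. \tag{18}$$

It follows from (16) and (18) that all elements meeting $B(x_K,Mh_K)$ have comparable values of $\delta_K$, $h_K$, and $\varphi_K$. In particular, these balls have bounded overlap.

Let $Y_h$ be the discontinuous lowest-order Raviart–Thomas space and $W_h$ the space of piecewise constants. Let $L_h$ consist of the functions that are constant on each face, including the outer faces. As in [17], put

$$b_h(\tau_h,z_h)=\sum_K(\operatorname{div}\tau_h,z_h)_K,\qquad d_h(\tau_h,\mu_h)=-\sum_K\int_{\partial K}\tau_h\cdot\nu\,\mu_h\,ds.$$

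The multipliers are penalized by the diagonal form

$$s_h(\lambda_h,\mu_h)=\sum_K\frac{\varphi_K^2|K|}{d+1}\sum_{F\subset\partial K}\lambda_h|_F\;\mu_h|_F.$$

To a pair $X=(z_h,\mu_h)\in W_h\times L_h$ we associate the piecewise affine function $y$ with $y(x_F)=\mu_h|_F$, and the piecewise constant function $c$ with $c|_K=z_h|_K/\varphi_K-y(x_K)$. The post-processed function is

$$EX=\varphi\,(y+c).$$

Here $y$ is the Arnold–Brezzi reconstruction [3], and $c$ adjusts its element means as in [19].

Choose any $\varepsilon_1,\varepsilon_2\ge0$ with

$$\varepsilon_1+\varepsilon_2=\Lambda.$$

The penalized hybrid scheme seeks $(\sigma_h,u_h,\lambda_h)\in Y_h\times W_h\times L_h$ such that

$$\begin{aligned}(\sigma_h,\tau_h)+b_h(\tau_h,u_h)+d_h(\varphi_h\tau_h,\lambda_h)&=0&&\forall\tau_h\in Y_h,\\ b_h(\sigma_h,z_h)-\varepsilon_1(u_h,z_h)&=-(g,E(z_h,0))&&\forall z_h\in W_h,\\ d_h(\varphi_h\sigma_h,\mu_h)-\varepsilon_2s_h(\lambda_h,\mu_h)&=-(g,E(0,\mu_h))&&\forall\mu_h\in L_h.\end{aligned} \tag{19}$$

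The integrals on the left extend over whole elements, and those on the right over $\Omega$. If both parameters are positive, $u_h$ and $\lambda_h$ can be eliminated by inverting diagonal matrices. This leaves a symmetric positive-definite system for $\sigma_h$, as in [17], but no small parameter is involved.

For the analysis we eliminate the flux instead. Let $SX\in Y_h$ solve the first equation of (19) with $X$ in place of $(u_h,\lambda_h)$. Integration by parts gives $(SX,\tau_h)_K=\varphi_K[(\nabla y,\tau_h)_K-(c,\operatorname{div}\tau_h)_K]$. Hence

$$SX|_K=\varphi_K\Big(\nabla y-\frac{d\,|K|}{\|x-x_K\|_K^2}\,c\,(x-x_K)\Big). \tag{20}$$

With $X_h=(u_h,\lambda_h)$, system (19) is equivalent to $\sigma_h=SX_h$ and

$$a_h(X_h,X):=(SX_h,SX)+\varepsilon_1(u_h,z_h)+\varepsilon_2s_h(\lambda_h,\mu_h)=(g,EX)\quad\forall X. \tag{21}$$

The two terms in (20) are orthogonal, and one of the penalty parameters is at least $\Lambda/2$. Consequently,

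$$a_h(X,X)\approx|||X|||^2:=\sum_K|||X|||_K^2,\qquad |||X|||_K^2:=\varphi_K^2\big(\|y\|_{H^1(K)}^2+h_K^{-2}\|c\|_K^2\big). \tag{22}$$

Thus (19) has a unique solution, and we set $G_hg=EX_h$. By (21), the operator $G_h$ is self-adjoint and positive semidefinite on $L^2(\Omega)$.

### 3.2 Error estimates

In this subsection, $u=Gg$ and $v=u/\varphi$. The quotient need not be integrable up to the boundary without a weight, so we interpolate it from interior balls.

**Lemma 2** *There are a continuous piecewise affine function $v_I$ and numbers $n_K\ge0$ such that*

$$\|\varphi(v-v_I)\|_{K\cap\Omega}+\|\varphi\nabla(v-v_I)\|_{K\cap\Omega}\lesssim h_Kn_K,\qquad \varphi_K\|v_I\|_{H^1(K)}\lesssim\delta_Kn_K, \tag{23}$$

$$\sum_Kh_K^2n_K^2\lesssim\rho^{5/3}\|g\|^2. \tag{24}$$

*Proof* For each vertex $a$, choose an element $K_a\ni a$. Let $v_I(a)$ be the value at $a$ of the $L^2(B'_{K_a})$-projection of $v$ onto affine functions.

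Fix $M_1\ge2$ so that $D_K=B(x_K,M_1h_K)$ contains $B'_{K_a}$ for all vertices $a$ of $K$. We call $K$ an *interior element* if $2D_K\subset\Omega$, and a *boundary element* otherwise. For boundary elements, (16) implies $h_K\approx\delta_K\approx\rho$. With a sufficiently large fixed $M_2$, define

$$n_K=\delta_K^{-1/6}\|v\|_{*,B(x_K,M_2h_K)}.$$

Then (24) follows from (17), bounded overlap, and Theorem 1.

For each $K$ there is an affine function $p_K$ with

$$\|\varphi(v-p_K)\|_{D_K\cap\Omega}+h_K\|\varphi\nabla(v-p_K)\|_{D_K\cap\Omega}\lesssim h_K^2n_K. \tag{25}$$

On an interior element this is the Bramble–Hilbert lemma, since $\varphi\approx\varphi_K$ and $\delta\approx\delta_K$ on $D_K$. On a boundary element we take the constant from Lemma 1. The norm of $\varphi\nabla v$ on the enlarged ball is at most $C\delta_Kn_K\lesssim h_Kn_K$, which gives (25).

We now apply (18), (25), and equivalence of norms for affine functions on the balls $B'_{K_a}$. This yields

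$$\varphi_K\|p_K\|_{H^1(K)}\lesssim\delta_Kn_K,\qquad \varphi_K|K|^{1/2}\,|v_I(a)-p_K(a)|\lesssim h_K^2n_K$$

for every vertex $a$ of $K$. Together with (25) and an inverse inequality, these bounds prove (23). ∎

We also need to compare $\varphi_K$ with $\varphi$. We have

$$\sup_K|\varphi_K^2-\varphi^2|\lesssim\frac{h_K}{\delta_K}\varphi_K^2,\qquad \Big|\int_K(\varphi_K^2-\varphi^2)\,dx\Big|\lesssim\frac{h_K^2}{\delta_K^2}\varphi_K^2|K|. \tag{26}$$

On boundary elements this follows from (18). On interior elements it follows from (3) and Taylor expansion at $x_K$, which is the barycenter of both $K$ and $B_K$.

Let $X_I\in W_h\times L_h$ be the pair with $y=v_I$ and $c=0$, so that $EX_I=\varphi v_I$.

**Lemma 3** *The following estimates hold:*

$$|||X_h-X_I|||\lesssim\rho^{5/6}\|g\|, \tag{27}$$

$$\big|a_h(X_I,X_I)-\|\nabla(\varphi v_I)\|^2\big|\lesssim\rho^{5/3}\|g\|^2. \tag{28}$$

*Proof* For affine $p$ and $y$, put

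$$m_K(p,y)=|K|\Big(\varepsilon_1p(x_K)y(x_K)+\frac{\varepsilon_2}{d+1}\sum_{F\subset\partial K}p(x_F)y(x_F)\Big).$$

Both quadrature rules are exact for affine integrands. Therefore

$$|m_K(p,y)-\Lambda(p,y)_K|\lesssim h_K^2\|\nabla p\|_K\|\nabla y\|_K. \tag{29}$$

By (3), the flux in (5) satisfies

$$|\tau|/\delta+|\nabla\tau|\lesssim\varphi^2\big(|\nabla v|/\delta+|D^2v|\big).$$

Since $\partial\Omega$ is Lipschitz, $\int_{K\cap\Omega}\delta^{-1/3}\lesssim|K|\delta_K^{-1/3}$. The Cauchy–Schwarz inequality then gives

$$\int_{K\cap\Omega}\big(|\tau|/\delta+|\nabla\tau|\big)dx\lesssim\varphi_K|K|^{1/2}n_K. \tag{30}$$

Hence $\tau\in W_0^{1,1}(\Omega)^d$. Its zero extension has single-valued traces on the faces, and these vanish on the outer faces.

Let $X$ be arbitrary, with associated functions $y$ and $c$, and let $\tau_K$ be the mean of $\tau$ on $K$. We multiply (5) by $y$ and integrate by parts on each element. Since $y-y(x_F)$ has mean zero on $F$, we obtain

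$$a_h(X_I,X)-(g,EX)=\sum_K\big(T_1+T_2+T_3+T_4\big),$$

where

$$\begin{aligned}T_1&=(\varphi_K^2\nabla v_I-\tau,\nabla y)_K,& T_2&=\sum_{F\subset\partial K}\int_F(\tau-\tau_K)\cdot\nu\,\big(y-y(x_F)\big)\,ds,\\ T_3&=\varphi_K^2m_K(v_I,y)-\Lambda(\varphi^2v,y)_{K\cap\Omega},& T_4&=\varepsilon_1\varphi_K^2(v_I,c)_K-(g,\varphi c)_{K\cap\Omega}.\end{aligned}$$

In $T_1$ we write

$$\varphi_K^2\nabla v_I-\tau=(\varphi_K^2-\varphi^2)\nabla v_I+\varphi^2\nabla(v_I-v).$$

We split $T_3$ in the same way after applying (29). Then (23) and (26) give $|T_1|+|T_3|\lesssim h_Kn_K|||X|||_K$.

The trace and Poincaré inequalities give $\|\tau-\tau_K\|_{L^1(\partial K)}\lesssim\|\nabla\tau\|_{L^1(K)}$. By (30), the term $T_2$ obeys the same bound as $T_1$. Finally, $\varphi_K\|c\|_K\le h_K|||X|||_K$, so

$$|T_4|\lesssim h_K\big(n_K+\|g\|_{K\cap\Omega}\big)|||X|||_K.$$

Summing and using (21), (24), and (17), we find

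$$|a_h(X_I-X_h,X)|\lesssim\rho^{5/6}\|g\|\;|||X|||.$$

By (22), this proves (27).

By (4), the difference in (28) equals

$$\sum_K\Big[\int_K(\varphi_K^2-\varphi^2)\big(|\nabla v_I|^2+\Lambda v_I^2\big)dx+\varphi_K^2\big(m_K(v_I,v_I)-\Lambda\|v_I\|_K^2\big)\Big].$$

On $K$, the gradient of $v_I$ is constant, and the oscillation of $v_I^2$ is at most $Ch_K|K|^{-1}\|v_I\|_{H^1(K)}^2$. Hence (26), (29), and (23) bound each summand by

$$C\,h_K^2\delta_K^{-2}\varphi_K^2\|v_I\|_{H^1(K)}^2\lesssim h_K^2n_K^2.$$

Now (28) follows from (24). ∎

Let $\nabla_h$ denote the elementwise gradient. The post-processing is stable in the following sense.

**Lemma 4** *For all $X\in W_h\times L_h$, we have $\|EX\|+\|\nabla_hEX\|\lesssim|||X|||$.*

*Proof* The bound for $\|EX\|$ follows from (18). For the gradient, let $\tilde y$ be the continuous piecewise affine function with $\tilde y(a)=y|_{K_a}(a)$ at each vertex $a$.

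If $a$ is a vertex of $K$, then interior points of $K\cap\Omega$ and $K_a\cap\Omega$ can be joined in $\Omega$ by a path of length $O(h_K)$. The path can be chosen to avoid all faces of dimension at most $d-2$. It thus passes through a chain of boundedly many elements, along which consecutive affine pieces of $y$ agree at a face barycenter. The weights in the chain are comparable. For $p=y+c-\tilde y$, we conclude that

$$\sum_K\varphi_K^2\big(h_K^{-2}\|p\|_K^2+\|\tilde y\|_{H^1(K)}^2\big)\lesssim|||X|||^2.$$

By (4), $\|\nabla(\varphi\tilde y)\|\lesssim|||X|||$. Caccioppoli's inequality and (18) give $\|\nabla\varphi\|_K\lesssim h_K^{-1}\varphi_K|K|^{1/2}$. Inverse inequalities then yield $\|\nabla(\varphi p)\|_K\lesssim h_K^{-1}\varphi_K\|p\|_K$. Since $EX=\varphi\tilde y+\varphi p$, the proof is complete. ∎

**Theorem 2** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let the mesh satisfy (16) with $\rho$ sufficiently small, and let $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2=\Lambda$. Then, for all $g\in L^2(\Omega)$,*

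$$\|Gg-G_hg\|\lesssim\rho^{5/3}\|g\|,\qquad \|\nabla_h(Gg-G_hg)\|\lesssim\rho^{5/6}\|g\|. \tag{31}$$

*Proof* From (4) and Lemma 2, we have $\|\nabla(u-\varphi v_I)\|\lesssim\rho^{5/6}\|g\|$. Since

$$u-G_hg=(u-\varphi v_I)-E(X_h-X_I),$$

the second estimate follows from (27) and Lemma 4.

For the first estimate, we use (21) and the weak form of $-\Delta u=g$ to write

$$\begin{aligned}a_h(X_h-X_I,X_h-X_I)&=(g,G_hg)-2(g,\varphi v_I)+a_h(X_I,X_I),\\ \|\nabla(u-\varphi v_I)\|^2&=(g,Gg)-2(g,\varphi v_I)+\|\nabla(\varphi v_I)\|^2.\end{aligned}$$

Subtracting and applying Lemma 3 gives $|(g,(G-G_h)g)|\lesssim\rho^{5/3}\|g\|^2$. Because $G-G_h$ is self-adjoint, this bounds its operator norm. ∎

**Corollary 1** *For $\kappa=0$, the two errors in (31) are of order $h^{5/3}$ and $h^{5/6}$. For $\kappa=1/6$, they are of order $h^2$ and $h$. If $\kappa=1/6$ and $d\le5$, then $N\approx h^{-d}$, and the errors are of order $N^{-2/d}$ and $N^{-1/d}$. No linear operator of rank $O(N)$ approximates $G$ in the $L^2$ operator norm with an order better than $N^{-2/d}$.*

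*Proof* The first two statements follow from $h\approx\rho^{1-\kappa}$. For $\kappa=1/6$, (16) gives

$$h^{-d}\lesssim N\approx\sum_K|K|h_K^{-d}\lesssim h^{-d}\int_{\bigcup K}(\rho+\delta)^{-d/6}dx.$$

The integral is bounded independently of $\rho$ if $d<6$. Finally, the distance from $G$ to the operators of rank $n$ is the reciprocal of the $(n+1)$st Dirichlet eigenvalue. By Weyl's law, this is comparable to $n^{-2/d}$. ∎

*Remark 1* The $L^2$ estimate does not require the exact eigenpair. Suppose that $\varphi$ is replaced by a function $\tilde\varphi$ that vanishes outside $\Omega$ and satisfies $\|\tilde\varphi-\varphi\|_{B_K}\le\rho^2\varphi_K|K|^{1/2}$ for all $K$. Suppose also that the penalty parameters have relative error $O(\rho^2)$. In the variables $(y,c)$, the form $a_h$ then changes by $O(\rho^2)$ with respect to the norm in (22). So does $E$, as a map into $L^2(\Omega)$. By (21), $G_h$ changes by $O(\rho^2)$ in the $L^2$ operator norm.

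## 4 Error estimates for the optimal states, adjoint states, and controls

Put $g=f+q$ and $u=Gg$. The flux tracking term in (1) can be written as

$$\|\nabla u-\sigma_d\|^2=(g,Gg)+2(\operatorname{div}\sigma_d,Gg)+\|\sigma_d\|^2.$$

The reduced cost $j$ therefore has the gradient $j'(q)=\gamma q+w(q)$, with the adjoint state

$$w(q)=G\big[\alpha(Gg-u_d)+\beta(g+\operatorname{div}\sigma_d)\big]. \tag{32}$$

Let $(\sigma_h,u_h,\lambda_h)$ solve (19) with this $g$. In accordance with (4), the penalty terms are counted as part of the discrete Dirichlet energy. We define

$$\begin{aligned}j_h(q)={}&\frac\alpha2\|G_hg-u_d\|^2+\frac\gamma2\|q\|^2\\&+\frac\beta2\Big[\|\sigma_h\|^2+\varepsilon_1\|u_h\|^2+\varepsilon_2s_h(\lambda_h,\lambda_h)+2(\operatorname{div}\sigma_d,G_hg)+\|\sigma_d\|^2\Big].\end{aligned}$$

We minimize $j_h$ over $Q_{ad}$ without discretizing the control space, as in the semidiscrete problem of [17].

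By (21), the first three terms in the bracket add up to $(g,G_hg)$. Since $G_h$ is self-adjoint, we obtain $j_h'(q)=\gamma q+w_h(q)$, where

$$w_h(q)=G_h\big[\alpha(G_hg-u_d)+\beta(g+\operatorname{div}\sigma_d)\big]. \tag{33}$$

This is the post-processed solution of (19) for the adjoint equation (32). Thus optimization commutes with the whole scheme, including the post-processing.

Both $j$ and $j_h$ are $\gamma$-strongly convex, so they have unique minimizers $\bar q$ and $\bar q_h$ in $Q_{ad}$. We write

$$\bar u=G(f+\bar q),\qquad \bar w=w(\bar q),\qquad \bar u_h^*=G_h(f+\bar q_h),\qquad \bar w_h^*=w_h(\bar q_h).$$

The discrete control $\bar q_h$ is the $L^2$-projection of $-\bar w_h^*/\gamma$ onto $Q_{ad}$.

**Theorem 3** *Assume the hypotheses of Theorem 2, and let $f,u_d\in L^2(\Omega)$ and $\sigma_d\in H(\operatorname{div},\Omega)$. Put $\mathcal D=\|f+\bar q\|+\|u_d\|+\|\operatorname{div}\sigma_d\|$. Then, with constants that also depend on $\alpha$, $\beta$, and $\gamma$,*

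$$\|\bar q-\bar q_h\|+\|\bar u-\bar u_h^*\|+\|\bar w-\bar w_h^*\|\lesssim\rho^{5/3}\mathcal D, \tag{34}$$

$$\|\nabla_h(\bar u-\bar u_h^*)\|+\|\nabla_h(\bar w-\bar w_h^*)\|\lesssim\rho^{5/6}\mathcal D. \tag{35}$$

*For $\kappa=1/6$, these bounds are of order $h^2$ and $h$. If in addition $d\le5$, they are of order $N^{-2/d}$ and $N^{-1/d}$.*

*Proof* Strong convexity of $j_h$ and the two variational inequalities give

$$\gamma\|\bar q-\bar q_h\|^2\le\big(j_h'(\bar q)-j_h'(\bar q_h),\bar q-\bar q_h\big)\le\big(w_h(\bar q)-w(\bar q),\bar q-\bar q_h\big).$$

By (32), (33), and Theorem 2, we have $\|w_h(\bar q)-w(\bar q)\|\lesssim\rho^{5/3}\mathcal D$. This proves the estimate for the controls.

For the states, we write

$$\bar u-\bar u_h^*=G(\bar q-\bar q_h)+(G-G_h)(f+\bar q_h).$$

The first term is controlled by the boundedness of $G:L^2(\Omega)\to H_0^1(\Omega)$, and the second by Theorem 2.

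It follows that the brackets in (32) and (33), evaluated at $\bar q$ and $\bar q_h$ respectively, differ by $O(\rho^{5/3}\mathcal D)$ in $L^2(\Omega)$. The same decomposition then gives the estimates for the adjoint states. The last assertions follow from Corollary 1. ∎

## 5 A three-dimensional example

We now show that the rate $N^{-1/3}$ for the gradient cannot be reached by piecewise polynomials through isotropic refinement alone. This remains true if the mesh is adapted to the solution. The construction uses a lacunary series, as does the counterexample in [5].

**Proposition 3** *For every $k\ge0$, there are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and $g\in L^\infty(\Omega)$ with the following property. If $\Omega$ is covered by $N\ge2$ non-overlapping shape-regular tetrahedra, and $p$ is a piecewise polynomial vector field of degree at most $k$, then*

$$\|\nabla Gg-p\|_\Omega\ge c\,N^{-1/4}(\log N)^{-2}.$$

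*The constant $c>0$ depends only on $k$ and the shape regularity.*

*Proof* For a large integer $m$, let $\Psi$ be the holomorphic function on the unit disc with $\Psi(0)=0$ and

$$\Psi'(z)=1+\frac14\sum_{j\ge1}j^{-2}z^{m^j}.$$

The derivative is continuous on the closed disc, and $|\Psi'-1|\le1/2$. Hence $\Psi$ is a bi-Lipschitz conformal map onto a $C^1$ domain $D$. Let $\Omega=D\times(0,1)$ and

$$u(x)=\chi(x)\log|\Psi^{-1}(x_1+ix_2)|.$$

Here $\chi$ is smooth, equals one near $\partial D\times[1/3,2/3]$, and vanishes near the $x_3$-axis and near the planes $x_3=0$ and $x_3=1$. Then $u\in H_0^1(\Omega)$, and $g=-\Delta u$ is bounded.

Put $t=m^{-j}$ and consider the annulus $t\le1-|z|\le2t$. If $m$ is large in terms of $k$, and $j\ge j_0$, then the $j$th term dominates the differentiated series there. Thus

$$|\Psi^{(l+1)}(z)|\approx t^{-l}j^{-2},\qquad 1\le l\le k+1.$$

For a local branch $\Phi$ of $\log\Psi^{-1}$, the chain rule gives

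$$\Phi^{(k+2)}(\Psi(z))=-\frac{\Psi^{(k+2)}(z)}{z\,\Psi'(z)^{k+3}}+O\big(t^{-k-1}j^{-4}+t^{-k}\big).$$

After increasing $j_0$, we therefore find $n\approx t^{-2}$ disjoint balls in $\Omega$, of radius comparable to $t$, on which $u$ is harmonic and $|D^{k+2}u|\gtrsim t^{-k-1}j^{-2}$. Choose the least $j\ge j_0$ for which $n\ge N$. Then $t\approx N^{-1/2}$ and $j\lesssim\log N$.

Each ball meets boundedly many tetrahedra of diameter at least $t$, and each smaller tetrahedron meets boundedly many balls. The total number of incidences is therefore $O(n)$, so at least half of the balls meet boundedly many tetrahedra. In each of these balls, one tetrahedron occupies a fixed fraction of the volume. By convexity, the intersection contains a ball $B$ of radius comparable to $t$.

The components of $\nabla u$ are harmonic in $B$. We test $\nabla u-p$ with derivatives of order $k+1$ of a radial mollifier supported in $B$. These derivatives annihilate $p$, and the mean value property gives

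$$\|\nabla u-p\|_B\gtrsim t^{3/2}j^{-2}.$$

Summing the squares over at least $n/2$ such balls yields $\|\nabla u-p\|_\Omega^2\gtrsim t\,j^{-4}$, which is the assertion. ∎

On the same domain, the scheme (19) with $\kappa=1/6$ has gradient error $O(N^{-1/3})$ by Corollary 1.

We do not know whether the exponent $1/6$ in Theorem 1 is sharp. If it could be lowered to zero, the analysis of Section 3 would give order $h^2$ on quasi-uniform meshes in every dimension. The efficient computation of the eigenpair to the tolerance of Remark 1, and numerical tests of the scheme, are left for future work.
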